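\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{An Elementary Convergence Proof for Distributed Constrained Optimization with Heterogeneous Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the convergence theorem of Li, Yamashita, Hatanaka and Chesi for distributed constrained convex optimization with unknown and heterogeneous constant delays. First, we solve the scattering equations by a geometric series and derive an energy inequality that holds relative to every equilibrium, feasible or not. Then, we apply this inequality at an optimal point to bound the trajectory, and at a cluster point to trap it. No invariance principle is used. All states and all transmitted signals are shown to converge, for convex data that need only be continuously differentiable. Finally, the delay-free theorem is recovered as a special case.
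\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ontinuous-time} distributed optimization treats a network of agents with private costs and constraints as a feedback system whose rest points solve a common problem \cite{wang}. When the agents are passive, the scattering transformation \cite{anderson} protects this system against communication delays, as shown in \cite{hatanaka} under strict convexity assumptions.

The work \cite{source} combines this architecture with the squared multipliers of \cite{li} and the phase lead compensator of \cite{yamashita}. Its main result, \cite[Theorem~2]{source}, states that the trajectories converge to an optimal equilibrium for general convex costs and arbitrary constant delays. The proof, which is the only one we know, rests on six lemmas and on LaSalle's invariance principle for delay systems. To obtain optimality, it differentiates the Lyapunov functional again using a second passivity property of the channel, and finishes with saddle-point inequalities and a case analysis.

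An invariance principle is a demanding tool here. It needs precompact orbits in a function space, which a bound on the energy does not by itself provide; see the discussion in \cite{watson}. Moreover, the algorithm can have infeasible equilibria, which invariance alone cannot exclude (Remark~\ref{rem:infeasible}).

In this work, we prove the theorem from a single energy inequality. First, we write the channel signals as a geometric series in the agents' states, so that compactness is needed only in finite dimensions. Then, we allow the energy to be centered at an arbitrary equilibrium. Near that equilibrium, the resulting error term is bounded by an exact derivative, and this shows that any cluster point is the limit. The invariance principle, the second passivity property, the saddle-point comparison and the case analysis are no longer needed. The only result on optimality that we quote is the Karush--Kuhn--Tucker (KKT) theorem.

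Several ingredients are borrowed. The energy is that of \cite{source}, whose compensator and channel terms come from \cite{yamashita} and \cite{hatanaka}. Difference equations for the channel appear in \cite{hatanaka,watson}, and the use of a Cayley transform to establish their stability is familiar from transmission lines \cite{baratchart}. Centering a Lyapunov function at a cluster point is the classical device associated with \cite{opial}. The analogous problem of non-optimal boundary cluster points for the optimistic multiplicative weight update, a discrete-time method without delays, was recently settled by a boundary argument in \cite{orabona}. We do not rely on the results of these papers.

\section{Preliminaries}
Notations: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\col(\cdot)$ stacks vectors, $I$ is an identity matrix, and $\otimes$ is the Kronecker product. A symbol without indices stands for the stack of all its components.

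From convex analysis, we use the KKT theorem, stated in Section~\ref{sec:alg}, and the tangent inequality for a differentiable convex function $F$,
\begin{equation}\label{eq:tangent}
F(u)+\nabla F(u)^T(v-u)\le F(v).
\end{equation}

The agents $\mathcal N=\{1,\dots,N\}$ communicate over an undirected graph with weights $a_{ij}=a_{ji}>0$ on its edges. The edge set $\mathcal E$ contains both orientations of each edge, and $\mathcal N_i$ is the set of neighbors of $i$. The Laplacian acts on $\mathbb R^{nN}$ by $(\mathbf Lv)_i=\sum_{j\in\mathcal N_i}a_{ij}(v_i-v_j)$. For a connected graph, its kernel is $\{v:v_1=\dots=v_N\}$, so by symmetry its range is $\{v:\sum_iv_i=0\}$.

Lastly, we record two facts about a locally absolutely continuous function $v$ on $[0,\infty)$, as $t\to\infty$.
\begin{itemize}
\item[(F1)] If $v$ is square integrable and $\dot v$ is bounded, then $v(t)\to0$ \cite{tao}. Indeed, $\|v\|^3$ has an integrable derivative, so it has a limit, which must be zero.
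\item[(F2)] If $\dot v$ is square integrable, then $v(t+\tau)-v(t)\to0$ for each $\tau\in\mathbb R$, by the Cauchy--Schwarz inequality.
\end{itemize}

\section{The Passivity-Based Algorithm and Its Equilibria}\label{sec:alg}
The agents seek a solution of
\begin{equation}\label{eq:problem}
\min_{z\in\mathbb R^n}\sum_{i\in\mathcal N}f_i(z)\quad\text{s.t. } g_i(z)\le0,\ h_i(z)=0,\ i\in\mathcal N.
\end{equation}

\begin{assumption}\label{as:convex}
The functions $f_i,g_i:\mathbb R^n\to\mathbb R$ are convex and continuously differentiable, and $h_i:\mathbb R^n\to\mathbb R$ is affine. Problem \eqref{eq:problem} has a solution and satisfies Slater's condition.
\end{assumption}

\begin{assumption}\label{as:graph}
The undirected graph $(\mathcal N,\mathcal E)$ is connected.
\end{assumption}

These are the assumptions of \cite{source}, except that second derivatives are not required. For multipliers $\lambda_i,\mu_i\in\mathbb R$, define the convex function
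\[
\mathcal L_i(z):=f_i(z)+\lambda_i^2g_i(z)+\mu_ih_i(z),
\]
and write $\mathcal L_i^*$ when the multipliers are $\lambda_i^*,\mu_i^*$. Under Assumption~\ref{as:convex}, the KKT theorem \cite[Corollary~28.3.1]{rockafellar} says that a feasible point $z^*$ solves \eqref{eq:problem} if and only if there are $\lambda_i^*\ge0$ and $\mu_i^*$ with
\begin{equation}\label{eq:kkt}
\sum_{i\in\mathcal N}\nabla\mathcal L_i^*(z^*)=0,\qquad \lambda_i^*g_i(z^*)=0,\quad i\in\mathcal N.
\end{equation}

\subsection{Agent Dynamics and Scattering Transformation}
Fix $m\ge2$, gains $c_k^i>0$, and constants $0=b_1^i<b_2^i<\dots<b_m^i$. Agent $i$ has states $\rho_1^i,\dots,\rho_m^i,\xi_i\in\mathbb R^n$ and $\lambda_i,\mu_i\in\mathbb R$. Put
\[
x_i:=\sum_{k=1}^m\rho_k^i,\quad y_i:=\col(x_i,\xi_i),\quad w:=\col(\rho,\xi,\lambda,\mu).
\]
The algorithm of \cite{source} is
\begin{subequations}\label{eq:agent}
\begin{align}
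\dot\rho_k^i&=-b_k^i\rho_k^i+c_k^i\nu_i,\quad k=1,\dots,m,\label{eq:rho}\\
\begin{bmatrix}\nu_i\\ \dot\xi_i\end{bmatrix}
&=\begin{bmatrix}-\nabla\mathcal L_i(x_i)\\0\end{bmatrix}+\sum_{j\in\mathcal N_i}p_{ij},\label{eq:nu}\\
\dot\lambda_i&=2\lambda_ig_i(x_i),\qquad\dot\mu_i=h_i(x_i).\label{eq:dual}
\end{align}
\end{subequations}
Agent $i$ sends a signal $s_{ij}$ to its neighbor $j$, which receives it after a constant delay $T_{ij}\ge0$. With a constant $\eta>0$, the signals $s_{ij}$, $p_{ij}$ and $r_{ij}=\col(r_{ij}^x,r_{ij}^\xi)$ obey
\begin{subequations}\label{eq:channel}
\begin{gather}
p_{ij}=E_{ij}(r_{ij}-y_i),\quad E_{ij}:=a_{ij}\begin{bmatrix}1&-1\\1&0\end{bmatrix}\otimes I,\label{eq:p}\\
s_{ij}(t)=\eta r_{ij}(t)-p_{ij}(t),\label{eq:out}\\
s_{ji}(t-T_{ji})=\eta r_{ij}(t)+p_{ij}(t).\label{eq:in}
\end{gather}
\end{subequations}
These are equations (11), (14) and (15) of \cite{source}, with the scattering variables multiplied by $\sqrt{2\eta}$.

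As in \cite{source}, we take $s(t)=0$ for $t<0$ and $\lambda_i(0)>0$, and the other initial states are arbitrary. A \emph{trajectory} is a maximal solution with such data. Since $s$ may jump, $w$ is understood to be locally absolutely continuous, and relations involving derivatives hold almost everywhere. By \eqref{eq:dual},
\begin{equation}\label{eq:exp}
\lambda_i(t)=\lambda_i(0)\exp\Big(2\int_0^tg_i(x_i(\tau))\,d\tau\Big)>0.
\end{equation}

\subsection{Solution of the Channel Equations}
The channel inherits boundedness and limits from the agents.

\begin{lemma}\label{lem:channel}
If $y$ is bounded along a trajectory, then so are $s,r,p$. If, moreover, $t_l\to\infty$ and $y(t_l+\tau)\to y^*$ for every $\tau\in\mathbb R$, then $(s,r,p)(t_l+\tau)$ converges for every $\tau$ to a limit independent of $\tau$.
\end{lemma}

\begin{proof}
Fix an edge and let $E=E_{ij}=E_{ji}$. Its eigenvalues $a_{ij}(1\pm\sqrt{-3})/2$ have positive real part. Hence $Q:=(\eta I-E)(\eta I+E)^{-1}$ has spectral radius less than one, and $\sum_q\|Q^q\|<\infty$. By \eqref{eq:channel},
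\begin{align*}
s_{ij}(t)-\eta y_i&=(\eta I-E)(r_{ij}-y_i),\\
s_{ji}(t-T_{ji})-\eta y_i&=(\eta I+E)(r_{ij}-y_i),
\end{align*}
so $s_{ij}(t)=Qs_{ji}(t-T_{ji})+\eta(I-Q)y_i(t)$. Set $y(t)=0$ for $t<0$ and $T=T_{ij}+T_{ji}$. Iterating gives
\begin{multline}\label{eq:series}
s_{ij}(t)=\eta(I-Q)\sum_{q=0}^\infty Q^{2q}\big[y_i(t-qT)\\
+Qy_j(t-qT-T_{ji})\big],
\end{multline}
because the remainder $Q^{2q}s_{ij}(t-qT)$ is eventually zero if $T>0$ and tends to zero if $T=0$. For bounded $y$, the terms have a summable bound independent of $t$. Thus $s$ is bounded and limits may be taken term by term. By \eqref{eq:out} and \eqref{eq:in}, both claims pass to $r$ and $p$.
\end{proof}

Conversely, \eqref{eq:series} yields a solution of \eqref{eq:channel}. It turns \eqref{eq:agent} into an equation for $w$ alone, with finitely many delays on each bounded time interval. By the method of steps and Peano's theorem, trajectories exist, and a bounded trajectory is defined on all of $[0,\infty)$. Uniqueness will not be needed.

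\subsection{Equilibria}
An \emph{equilibrium} is a constant solution $(w^*,s^*,r^*,p^*)$ of \eqref{eq:agent} and \eqref{eq:channel} with all $\lambda_i^*\ge0$, the initial conditions being disregarded. We call it \emph{feasible} if $g_i(x_i^*)\le0$ for all $i$.

\begin{lemma}\label{lem:equilibria}
Under Assumptions~\ref{as:convex} and~\ref{as:graph}, the equilibria are given by the following conditions, where $z^*\in\mathbb R^n$ and $p^*,s^*$ are defined by \eqref{eq:p} and \eqref{eq:out}:
\begin{subequations}\label{eq:equilibrium}
\begin{gather}
x_i^*=z^*,\quad\rho_k^{i*}=0\ (k\ge2),\quad r_{ij}^*=\tfrac12(y_i^*+y_j^*),\label{eq:eqa}\\
h_i(z^*)=0,\qquad\lambda_i^*g_i(z^*)=0,\label{eq:eqb}\\
\nabla\mathcal L_i^*(z^*)=\tfrac12(\mathbf L\xi^*)_i.\label{eq:eqc}
\end{gather}
\end{subequations}
A feasible equilibrium exists, and at every feasible equilibrium $z^*$ solves \eqref{eq:problem}.
\end{lemma}

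\begin{proof}
For constant signals, \eqref{eq:out} and \eqref{eq:in} give $p_{ij}^*+p_{ji}^*=\eta(r_{ji}^*-r_{ij}^*)$. Exchanging $i$ and $j$ shows that both sides vanish. As $E_{ij}$ is invertible, $r_{ij}^*=\frac12(y_i^*+y_j^*)$. Next, \eqref{eq:rho} gives $\nu_i^*=0$ and $\rho_k^{i*}=0$ for $k\ge2$. The second row of \eqref{eq:nu} gives $\mathbf Lx^*=0$, so the $x_i^*$ agree. Its first row is then \eqref{eq:eqc}, and \eqref{eq:dual} is \eqref{eq:eqb}. The converse follows by substitution.

By the description of the range of $\mathbf L$, \eqref{eq:eqc} is solvable for $\xi^*$ exactly when $\sum_i\nabla\mathcal L_i^*(z^*)=0$. The last assertion therefore follows from the KKT theorem \eqref{eq:kkt}.
\end{proof}

In the terms of \cite{source}, at a feasible equilibrium $x^*$ solves the consensus form \cite[(2)]{source} of the problem, and $(x^*,\xi^*/2,\lambda^*,\mu^*)$ satisfies the generalized KKT conditions \cite[(5)]{source}. The same factor of two appears in the storage function used there.

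\section{Convergence Under Heterogeneous Communication Delays}
Fix any equilibrium, feasible or not, and let a bar denote the deviation from it, as in $\bar x_i=x_i-z^*$. The energy \emph{centered} at this equilibrium is
\[
V(t):=S(w(t))+\frac1{4\eta}\sum_{(i,j)\in\mathcal E}\int_{t-T_{ij}}^t\|\bar s_{ij}(\tau)\|^2d\tau,
\]
where, for $\lambda_i>0$,
\begin{multline*}
S(w):=\sum_{i\in\mathcal N}\Big[\sum_{k=1}^m\frac{\|\bar\rho_k^i\|^2}{2c_k^i}+\frac{\|\bar\xi_i\|^2+\bar\mu_i^2}{2}\\
+\int_{\lambda_i^*}^{\lambda_i}\frac{u^2-(\lambda_i^*)^2}{2u}\,du\Big].
\end{multline*}
The last integral vanishes at $\lambda_i^*$, increases strictly as $\lambda_i$ moves away from $\lambda_i^*$, and tends to infinity with $\lambda_i$. (It equals $\lambda_i^2/4$ if $\lambda_i^*=0$.) Thus $0\le S\le V$, the sublevel sets of $S$ are bounded, and
\begin{equation}\label{eq:definite}
S(w)\to0\iff w\to w^*.
\end{equation}

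\begin{lemma}\label{lem:energy}
Under Assumptions~\ref{as:convex} and~\ref{as:graph}, the energy centered at any equilibrium satisfies
\begin{equation}\label{eq:energy}
\dot V\le-D_\rho-D_r+\sum_{i\in\mathcal N}\lambda_i^2g_i(z^*)
\end{equation}
along every trajectory, where
\[
D_\rho:=\sum_{i\in\mathcal N}\sum_{k=2}^m\frac{b_k^i}{c_k^i}\|\rho_k^i\|^2,\quad
D_r:=\!\!\sum_{(i,j)\in\mathcal E}\!\!a_{ij}\|r_{ij}^x-x_i\|^2.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:rho}, \eqref{eq:dual} and \eqref{eq:eqa},
\[
\dot S=-D_\rho+\sum_{i}\big[\bar x_i^T\nu_i+\bar\xi_i^T\dot\xi_i+\mathcal L_i(x_i)-\mathcal L_i^*(x_i)\big].
\]
Subtract from \eqref{eq:nu} its value at the equilibrium. The $i$th bracket then equals $\sum_{j\in\mathcal N_i}\bar y_i^T\bar p_{ij}$ plus
\begin{multline*}
\big[\mathcal L_i(x_i)-\bar x_i^T\nabla\mathcal L_i(x_i)\big]-\big[\mathcal L_i^*(x_i)-\bar x_i^T\nabla\mathcal L_i^*(z^*)\big]\\
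\le\mathcal L_i(z^*)-\mathcal L_i^*(z^*)=\lambda_i^2g_i(z^*),
\end{multline*}
where we used \eqref{eq:tangent} twice and then \eqref{eq:eqb}.

Next, differentiate $V-S$ and exchange $i$ and $j$ in the delayed terms. By \eqref{eq:out} and \eqref{eq:in}, the result is
\[
\frac1{4\eta}\sum_{\mathcal E}\big(\|\eta\bar r_{ij}-\bar p_{ij}\|^2-\|\eta\bar r_{ij}+\bar p_{ij}\|^2\big)=-\sum_{\mathcal E}\bar r_{ij}^T\bar p_{ij}.
\]
Finally, $\bar p_{ij}=E_{ij}(\bar r_{ij}-\bar y_i)$ and $\bar r_{ij}^x-\bar x_i=r_{ij}^x-x_i$. Hence the terms containing $\bar p$ add up to $\sum_{\mathcal E}(\bar y_i-\bar r_{ij})^T\bar p_{ij}=-D_r$.
\end{proof}

We can now prove \cite[Theorem~2]{source}, together with convergence of the channel signals.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex} and~\ref{as:graph} hold, and let $\eta>0$ and the delays $T_{ij}\ge0$ be arbitrary. Every trajectory of \eqref{eq:agent}, \eqref{eq:channel} with $\lambda_i(0)>0$, $i\in\mathcal N$, exists for all $t\ge0$, and $(w,s,r,p)$ converges to a feasible equilibrium. In particular, all $x_i$ converge to one solution of \eqref{eq:problem}.
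\end{theorem}

\begin{proof}
\textbf{Step 1}: \emph{The trajectory is bounded.}
Center $V$ at a feasible equilibrium. Then \eqref{eq:energy} gives $\dot V\le-D_\rho-D_r$. Hence $w$ is bounded, the trajectory exists for all $t\ge0$, and $D_\rho,D_r$ are integrable. In particular, $\rho_k^i$ for $k\ge2$ and $\dot\xi_i=\sum_ja_{ij}(r_{ij}^x-x_i)$ are square integrable. By Lemma~\ref{lem:channel}, $s,r,p$ are bounded, and therefore so is $\dot w$.

\textbf{Step 2}: \emph{Every cluster point is an equilibrium.}
Let $t_l\to\infty$ and $w(t_l)\to w^*$. By (F1), $\rho_k^i\to0$ for $k\ge2$. Fact (F2) applies to $\xi_i$, and also to $\rho_1^i/c_1^i-\rho_2^i/c_2^i$, whose derivative is $b_2^i\rho_2^i/c_2^i$. Consequently, $(\rho,\xi)(t_l+\tau)\to(\rho^*,\xi^*)$ for every $\tau\in\mathbb R$. By \eqref{eq:dual}, \eqref{eq:exp} and dominated convergence,
\[
\lambda_i(t_l+\tau)\to\lambda_i^*e^{2\tau g_i(x_i^*)},\quad
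\mu_i(t_l+\tau)\to\mu_i^*+\tau h_i(x_i^*).
\]
These limits are bounded over $\tau\in\mathbb R$ by Step~1, so they are constant in $\tau$. Thus $w(t_l+\tau)\to w^*$ for every $\tau$, and by Lemma~\ref{lem:channel}, $(s,r,p)(t_l+\tau)$ tends to a constant $(s^*,r^*,p^*)$. Passing to the limit in \eqref{eq:channel}, and in \eqref{eq:agent} integrated over $[t_l,t_l+1]$, shows that $(w^*,s^*,r^*,p^*)$ is an equilibrium.

Since $w$ is bounded and each of its cluster points satisfies \eqref{eq:eqb}, we also obtain
\begin{equation}\label{eq:slack}
\lambda_i(t)g_i(x_i(t))\to0\quad\text{as }t\to\infty.
\end{equation}

\textbf{Step 3}: \emph{A cluster point is the limit, and it is feasible.}
Take $t_l$ and $w^*$ as in Step~2, and now center $V$ at that equilibrium. By \eqref{eq:definite} and dominated convergence, $V(t_l)\to0$. Let $\mathcal I:=\{i:g_i(z^*)>0\}$.

Suppose that $w(t)\not\to w^*$. Choose $0<\varepsilon<\limsup_{t\to\infty}\|w(t)-w^*\|$ so small that $\|w-w^*\|\le\varepsilon$ implies
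\begin{equation}\label{eq:near}
2g_i(x_i)\ge g_i(z^*)>0,\qquad i\in\mathcal I.
\end{equation}
For large $l$, we have $\|w(t_l)-w^*\|<\varepsilon$, and there is a first time $t_l'>t_l$ with $\|w(t_l')-w^*\|=\varepsilon$. On $[t_l,t_l']$, \eqref{eq:energy} and \eqref{eq:near} give
\[
\dot V\le\sum_{i\in\mathcal I}2\lambda_i^2g_i(x_i)=\sum_{i\in\mathcal I}\lambda_i\dot\lambda_i.
\]
Integrating,
\[
S(w(t_l'))\le V(t_l')\le V(t_l)+\frac12\sum_{i\in\mathcal I}\lambda_i(t_l')^2.
\]
By \eqref{eq:slack} and \eqref{eq:near}, $\lambda_i(t_l')\to0$ for $i\in\mathcal I$, so the right-hand side tends to zero. Then \eqref{eq:definite} gives $w(t_l')\to w^*$, a contradiction.

Hence $w(t)\to w^*$, and \eqref{eq:series} shows that $s,r,p$ converge as well. Finally, $\mathcal I$ is empty, since for $i\in\mathcal I$ formula \eqref{eq:exp} would give $\lambda_i(t)\to\infty$. The limit is thus a feasible equilibrium, and $z^*$ solves \eqref{eq:problem} by Lemma~\ref{lem:equilibria}.
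\end{proof}

\begin{remark}\label{rem:infeasible}
Feasibility is proved after convergence because infeasible equilibria do occur. Take $n=1$, $f_i=h_i=0$ and $g_i(z)=z$. Every equilibrium has $\lambda^*=0$, and every $z^*\in\mathbb R$ gives one, with $\xi^*=0$. The energy centered at an optimal equilibrium is finite and constant at all of them, including those with $z^*>0$. Convergence to the largest invariant set in $\{\dot V=0\}$ therefore does not by itself give feasibility. Keeping the last term of \eqref{eq:energy} is what allows us to center the energy at a cluster point before knowing that it is feasible.
\end{remark}

\section{Application to Delay-Free Networks and Target Matching}
If all delays vanish, the first computation in the proof of Lemma~\ref{lem:equilibria} applies at each instant and gives $p_{ij}=\frac12E_{ij}(y_j-y_i)$. With the weights doubled, \eqref{eq:agent} is then exactly the delay-free algorithm \cite[(9)]{source}. Thus \cite[Theorem~1]{source} is a special case of Theorem~\ref{thm:main}.

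The proof also covers any finite number of constraints per agent. Each constraint receives its own multiplier and its own term in $\mathcal L_i$ and $S$, and $\mathcal I$ becomes the set of violated inequalities. This includes the problem of matching $N$ robots to $N$ targets in \cite[Section~V]{source}, where a linear cost is minimized over doubly stochastic matrices. The feasible set is compact, and the matrix with all entries $1/N$ is a Slater point. Hence, for any constant delays, all estimates converge to the same optimal matrix. If the optimal assignment is unique, the limit is its permutation matrix, since the vertices of the feasible set are the permutation matrices.

\section{Conclusion}
We have given an elementary proof that the algorithm of \cite{source} converges to a single optimal equilibrium under general convexity and arbitrary heterogeneous constant delays. A geometric series controls the channel, and one energy inequality, centered first at an optimal point and then at a cluster point, replaces the invariance principle and the subsequent saddle-point analysis.

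\end{document}
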